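# Universal Compression of Large Alphabets without a Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deduplication and pattern compression describe a sequence by its distinct symbols and its pattern, and their encoders keep a dictionary of the symbols seen so far. We show that the encoder can do without it if decoding may fail with probability $1/n$. We consider one-pass encoders with $S$ bits of total memory, shared randomness and no feedback, paired with unrestricted decoders. For $n$ symbols of $w\ge 3\log n$ bits each, and $S$ at most a small constant times $n$, the worst-case redundancy is $nw\cdot\min(1,\,nw/S^2+1/\sqrt S)$ up to a factor $O(\log^2 n)$. When also $w=O(\log n)$, diminishing per-symbol redundancy therefore takes $\sqrt n$ bits of memory, up to logarithmic factors. For i.i.d. sources polylogarithmic memory then suffices, whereas encoders that never fail need $\Omega(nw)$ bits. The decoders use exhaustive search, but the worst-case bound is attained in polynomial time at an extra cost of $O(\log n)$ bits per symbol.**

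## I. Introduction

A sequence over a large alphabet can be described by listing its distinct symbols once and then giving its pattern, which records the positions that hold equal symbols [2]. If $x^n$ consists of $n$ symbols of $w$ bits each, the ideal length of this description is

$$\ell^*(x^n)=wN(x^n)+\log\frac1{\hat p(\Psi(x^n))},\tag{1}$$

where $N(x^n)$ is the number of distinct symbols and $\hat p(\Psi(x^n))$ is the largest probability that an i.i.d. source gives the pattern. With unlimited resources, (1) can be approached within $O(\sqrt n)$ bits [2], and in fact within $n^{1/3}$ bits up to logarithmic factors [3].

Data deduplication applies this description to storage systems, with chunks of data as symbols [4]. Lou and Farnoud [1] showed that pattern compressors that know only the number of distinct symbols, like those used in deduplication, lose order $\log n$ bits per symbol on large alphabets. They asked which affordable constraints are compatible with low redundancy. They also mentioned, without pursuing it, the option of bounding the total space of the compressor.

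We study that constraint. It charges the encoder for its dictionary, which appears indispensable: an encoder that has forgotten a chunk cannot replace a later copy by a pointer. For encoders that never fail, an argument of Gagie [5] confirms this (Theorem 4). However, deduplication systems identify chunks by fingerprints and so already accept a small probability of failure [6]. A full fingerprint index still grows linearly with the number of distinct chunks. Sparse indexing [7] keeps only a sample of it in memory, but relies on locality in the data and on reading stored fingerprints back from disk.

We allow failure probability $1/n$ and shared randomness, and restrict only the encoder. For $w\ge3\log n$ and $S\le cn$, Theorems 5 and 8 show that the worst-case redundancy over (1) with $S$ bits of memory satisfies

$$c\,\min\Big(1,\frac{nw}{S^2}+\frac1{\sqrt S}\Big)\ \le\ \frac{\hat R(n,w,S)}{nw}\ \le\ C\min\Big(1,\frac{nw\log^2n}{S^2}+\frac{\log n}{\sqrt S}\Big),\tag{2}$$

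where $c,C>0$ are absolute constants. In this range, the redundancy becomes a small fraction of the input once the memory passes roughly the square root of the input size. The redundancy per symbol vanishes if $S/(w\sqrt n\log n)\to\infty$, and only if $S/(w\sqrt n)\to\infty$.

The method gives three further results. Polynomial-time decoding costs $O(\log n)$ extra bits per symbol, the order that deduplication already spends on pointers (Theorem 9). For i.i.d. sources and $S\le n$, the per-symbol redundancy vanishes once $S/(w^3\log^2n)\to\infty$ (Theorem 10). A context model with $M=o(n/\log n)$ parameters can be matched with about $\sqrt M$ bits of encoder memory (Theorem 11), which goes past the one-pass lower bound of [5] for error-free coding. Apart from Theorem 9, our decoders use exhaustive search.

Our encoders do not learn which symbols are repeats. They estimate from a sample how fast information is arriving, and emit parity bits slightly faster. A hash register holds the backlog whenever the estimate runs low. The sample and the register must both fit in memory, which produces the term $nw/S^2$.

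Several ingredients are known. Replacing a model by a hash is the idea of Slepian and Wolf [8]. It is used in [9], [10] to compress with an encoder that is told the rate but not the model, and a sequential version at fixed rate appears in [11]. Our hash register is a random trellis code in the manner of [12], [13]. Sampling and erasure coding are combined for content delivery in [14]. Streaming estimators of entropy, profiles and compressibility are given in [15]–[18]; they estimate a length but do not produce a codeword. Our lower bound adapts the Gap-Hamming construction [19], with a direct sum as in [20]. To our knowledge, the trade-off (2) is new.

## II. Preliminaries and Notation

Logarithms are to base 2 unless written $\ln$, and $(k)_d=k(k-1)\cdots(k-d+1)$. Throughout, $n$ is sufficiently large, $w\ge3\log n$ is an integer, and $\mathcal A=\{0,1\}^w$. All implied constants are absolute. *With high probability* (w.h.p.) means with probability $1-O(n^{-3})$.

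### A. Sequences and patterns

We write $x=x^n$, and $x^t$ for its prefix of length $t$. For a string $u$, let $n_a(u)$ be the number of occurrences of $a$, and let $\varphi_\mu(u)$ be the number of symbols that occur exactly $\mu\ge1$ times. The vector $(\varphi_\mu)$ is the *profile*. The *pattern* $\Psi(u)$ replaces each symbol by its rank in order of first appearance, called its *index*. In (1), $\hat p$ is a supremum over i.i.d. sources on all finite alphabets.

There are $n!/(\prod_an_a!\prod_\mu\varphi_\mu!)$ patterns with the profile of $x$, and every i.i.d. source makes them equally likely [2]. Hence

$$\ell^*(x)\ge wN(x)+\log n!-\sum_a\log n_a(x)!-\sum_\mu\log\varphi_\mu(x)!.\tag{3}$$

### B. Compressors with bounded memory

An *$S$-bit compressor* has a state $s_t\in\{0,1\}^S$, with $s_0$ fixed. On reading $x_t$, it computes $s_t$ and a possibly empty output string from $(t,s_{t-1},x_t,\omega)$, where $\omega$ is a random string independent of the input. The codeword $y$ is the concatenation of the outputs. The decoder receives $y$ and $\omega$ and has no resource limit. Thus the clock and $\omega$ are free, but the encoder cannot reread its input or its output.

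The *worst-case redundancy* $\hat R(n,w,S)$ is the infimum of those $R$ for which some $S$-bit compressor satisfies

$$\Pr\big(y\text{ is decoded to }x\text{ and }|y|\le\ell^*(x)+R\big)\ge1-\tfrac1n\quad\text{for every }x\in\mathcal A^n.\tag{4}$$

The redundancy of a compressor on an i.i.d. source $X^n$ over $\mathcal A$ is

$$E|y|-wE[N(X^n)]-H(\Psi(X^n)).$$

The *average-case redundancy* $\bar R(n,w,S)$ is the minimax value of this quantity, over $S$-bit compressors whose error probability is at most $1/n$ on every i.i.d. source.

## III. General Results for Memory-Constrained Compressors

Let $L$ be a real function on strings of length at most $n$ that vanishes on the empty string. We call $L$ a *length function with slack $\kappa$* if

$$\sum_{v\in\mathcal A^m}2^{L(u)-L(uv)}\le2^\kappa\quad\text{whenever }|u|+m\le n.\tag{5}$$

In particular, $L(uv)\ge L(u)-\kappa$. The code length of a sequential probability assignment has slack $0$. This section shows that an encoder can nearly achieve $L$ if it can estimate the increments of $L$.

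Cut the input into blocks at $0=t_0<\dots<t_J=n$, and write $z[i,j]$ for the part of $z$ in positions $t_i+1,\dots,t_j$. Given nonnegative integers $\nu,\ell_1,\dots,\ell_J$, let $F_j$ and $G_j$ be independent uniformly random linear maps over $\mathrm{GF}(2)$ with $\nu$ and $\ell_j$ output bits. Put

$$h_0=0,\qquad h_j=F_j(h_{j-1},z[j-1,j]).$$

The *hash* of $z$ consists of the parity strings $G_j(h_{j-1},z[j-1,j])$, $1\le j\le J$, followed by $h_J$. Let $\ell(i,j)=\ell_{i+1}+\dots+\ell_j$.

**Lemma 1.** *Fix $\ell_1,\dots,\ell_J$, a set $\mathcal K\subseteq\mathcal A^n$ and $x\in\mathcal K$. Suppose that for all $i<j$,*

$$\big|\{z[i,j]:z\in\mathcal K,\ z[0,i]=x[0,i]\}\big|\le2^{\ell(i,j)+\Delta}.$$

*If $\nu\ge\Delta+5\log n$, then w.h.p. no other member of $\mathcal K$ has the hash of $x$.*

*Proof:* Suppose $z\ne x$ has the same hash. Let $i+1$ be the first block where they differ, and let $j\ge i+1$ be the first index where their registers $h_j$ agree. Such a $j$ exists because $h_J$ is part of the hash.

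In each of the blocks $i+1,\dots,j$, the two strings give different arguments to maps that are independent of all earlier maps. For fixed $i$, $j$ and $z[i,j]$, the probability that this happens while all these parities and $h_j$ agree is at most $2^{-\ell(i,j)-\nu}$. A union bound gives $n^22^{\Delta-\nu}\le n^{-3}$. ■

If $L$ has slack $\kappa$, then by (5) the counting hypothesis holds with $\Delta=\Delta'+\kappa$ for

$$\mathcal K(L,\Delta')=\{z:L(z^{t_j})-L(z^{t_i})\le\ell(i,j)+\Delta'\text{ for all }i<j\}.$$

Below, the $\ell_j$ depend on the input and on randomness independent of the maps. We condition on both, and take $G_j$ to be the first $\ell_j$ rows of a large random matrix.

An *$(\epsilon,\Delta)$-tracker* for a function $L$ is a randomized one-pass algorithm that reports integers $\hat L_0=0,\hat L_1,\dots,\hat L_n$, always of magnitude at most $n^{O(1)}w$, such that for every $x$, w.h.p.,

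$$\big|(\hat L_t-\hat L_s)-(L(x^t)-L(x^s))\big|\le\epsilon w(t-s)+\Delta\quad\text{for all }s<t.\tag{6}$$

**Lemma 2.** *Let $1/n\le\epsilon\le1$ and $\Delta\ge w/\epsilon$. Suppose $L$ has slack at most $\Delta$ and an $(\epsilon,\Delta)$-tracker using $S_0$ bits. Then there is a compressor using $S_0+O(\Delta)$ bits that, on every $x$, is w.h.p. decoded correctly and has $|y|\le L(x)+O(\epsilon nw+\Delta)$.*

*Proof:* Use blocks of length $\lceil1/\epsilon\rceil$, the last possibly shorter. Set

$$E_j=\hat L_{t_j}+\epsilon wt_j,\qquad P_j=\max_{i\le j}\lceil E_i\rceil,\qquad\ell_j=P_j-P_{j-1}.$$

After block $j$, the encoder writes $\ell_j$ in a field of $O(w)$ bits, followed by the parities. At the end it writes $h_J$.

Assume (6). For $i<j$ we have $E_j-E_i\ge L(x^{t_j})-L(x^{t_i})-\Delta\ge-2\Delta$. Thus $E_j\le P_j\le E_j+2\Delta+1$, and

$$\ell(i,j)\ge L(x^{t_j})-L(x^{t_i})-3\Delta-1.\tag{7}$$

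So $x\in\mathcal K(L,3\Delta+1)$. The decoder searches this set for the received hash, and by Lemma 1 it succeeds w.h.p. with $\nu=O(\Delta)$.

The codeword has $P_J+O(wJ)+\nu$ bits, and $E_J\le L(x)+2\epsilon nw+\Delta$. Besides the tracker, the encoder stores only one block, $P_j$ and $h_j$. ■

Our trackers rest on Bernstein's inequality in the following form. Let $\xi_i$ be independent Bernoulli($\alpha$) variables, and let $v_i$ be reals with $|v_i|=O(w)$ and $\sum v_i^2=O(w^2m)$. For $0<\epsilon\le1$, with probability at least $1-n^{-5}$,

$$\Big|\sum_i\Big(\frac{\xi_i}\alpha-1\Big)v_i\Big|\le O\Big(w\sqrt{\frac{m\log n}\alpha}+\frac{w\log n}\alpha\Big)\le\epsilon wm+O\Big(\frac{w\log n}{\alpha\epsilon}\Big).\tag{8}$$

The next lemma applies it to the estimator of Alon, Matias and Szegedy [15].

**Lemma 3.** *Let $f(0)=0$ and $\sum_{i=1}^n|f(i)-f(i-1)|=O(w)$. For $1/n\le\alpha\le1$ and $0<\epsilon\le1$, the function $\sum_a\sum_{i=1}^{n_a(u)}f(i)$ has an $(\epsilon,\Delta)$-tracker using $S_0$ bits, where*

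$$\Delta=O\Big(\frac{w\log n}{\alpha\epsilon}\Big),\qquad S_0=O\big((\alpha n+\log n)\log n\big).\tag{9}$$

*Proof:* Let $r_\tau(t)$ count the occurrences of $x_\tau$ in positions $\tau,\dots,t$, with $r_\tau(t)=0$ for $\tau>t$. The function's value at $x^t$ is $\sum_\tau f(r_\tau(t))$. Sample each position independently with probability $\alpha$, and report $1/\alpha$ times the sum over sampled positions, rounded.

For each sampled position, store its counter and a random linear fingerprint of its symbol of $\lceil5\log n\rceil$ bits. W.h.p. distinct symbols of $x$ have distinct fingerprints and there are $O(\alpha n+\log n)$ samples. Sampling stops if that limit is reached.

When one symbol arrives, the counters of its occurrences change from $0,\dots,i$ to $1,\dots,i+1$ for some $i$. So the vector $(f(r_\tau(t)))_\tau$ moves by $O(w)$ in $\ell_1$ norm. The numbers $v_\tau=f(r_\tau(t))-f(r_\tau(s))$ therefore satisfy $|v_\tau|=O(w)$ and $\sum|v_\tau|=O(w(t-s))$. Apply (8) with $m=t-s$ to every pair $s<t$. ■

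## IV. Lower Bounds on Redundancies

### A. Compressors that never fail

The following bound uses the substitution argument of [5].

**Theorem 4.** *Let $S=o(nw)$. An $S$-bit compressor that is decoded correctly for every $x$ and $\omega$ has redundancy at least $(2/3-o(1))nw$ on some i.i.d. source.*

*Proof:* Choose integers $b,k$ with $\max(1,S/w)=o(b)$, $b=o(k)$ and $k=o(n)$. Draw a list of $k$ independent uniform symbols, and let the source sample uniformly from the list. With the list random, a block of $b$ symbols has entropy at least $(b-b^2/k)w$.

Given $\omega$, the block is determined by the states at its two ends and the output $Y$ produced during it. Otherwise, substituting another block would leave the codeword unchanged. Hence

$$(b-b^2/k)w\le2S+H(Y)\le2S+E|Y|+\log\big(e(1+E|Y|)\big).$$

Summing over blocks gives $E|y|\ge(1-o(1))nw$, so this holds for some fixed list. For any fixed list, $wE[N]+H(\Psi)\le kw+n\log k\le(1/3+o(1))nw$. ■

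### B. Compressors that may fail

**Theorem 5.** *There is an absolute constant $c>0$ such that, for $w\ge3\log n$ and $1\le S\le cn$,*

$$\hat R(n,w,S)\ge c\,nw\min\Big(1,\frac{nw}{S^2}+\frac1{\sqrt S}\Big).$$

*Proof:* We build a random input in which the number of old symbols per block fluctuates in a way the encoder cannot follow. The encoder must pay for every block, so it often overpays.

Fix a compressor satisfying (4). We may assume $S\ge4$. Let

$$k=2n,\qquad m=8S,\qquad g=\lfloor n/(64S)\rfloor,\qquad B=32gr,\qquad\gamma=gw\sqrt r/12,$$

where the integer $1\le r\le S/2$ is chosen later. Then $B\le n/4$, and $g$ exceeds any required constant if $c$ is small. For an integer $1\le J\le n/(2B)$, put $t_j=n-(J-j)B$. Block $0$ consists of the first $t_0\ge n/2$ positions, and block $j\ge1$ of positions $t_{j-1}+1,\dots,t_j$.

*Step 1: The input.* Let $Z_1,\dots,Z_n$ be independent uniform symbols. Generate a pattern $\psi$ independently of them, and set $x_t=Z_{\psi_t}$. The *history* at time $t$ consists of $\psi^t$ and the values $Z_i$ used so far.

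In the *reference process*, $\psi$ is the pattern of $n$ uniform draws from $\{1,\dots,k\}$. A history with $D_t$ indices then has probability $2^{-U_t}$, where

$$U_t=wD_t+t\log k-\log(k)_{D_t}\le2nw.$$

If the $Z_i$ are distinct, then $\ell^*(x)\le U_n$. Write $u_0=U_{t_0}$ and $u_j=U_{t_j}-U_{t_{j-1}}$.

Given a past with $D$ indices, the reference process generates block $j\ge1$ as follows.

1. Draw the partition $\pi$ of its positions into classes of equal indices, as for $B$ uniform draws from $\{1,\dots,k\}$. Let $M$ be the number of classes.
2. Draw the number $K$ of old classes from the hypergeometric law $\mathrm{Hyp}(K)=\binom DK\binom{k-D}{M-K}/\binom kM$.
3. Choose uniformly $K$ classes and distinct old indices for them. The other classes get new indices.

Call the block *regular* if $D\ge k/8$ and $M\ge B/2$. Our input follows the reference process, except that in regular blocks we replace item 2 by

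$$K=K_0+g\,\frac{r+T}2,\qquad K_0=\Big\lfloor\frac{MD}k-\frac{gr}2\Big\rfloor,$$

where $T$ is a sum of $r$ independent uniform signs. Since $1/8\le D/k\le1/2$ and $M\ge16gr$, we have $0\le K_0\le K\le M$. Also $K\le K_0+mg\le n/4\le D$, so the definition is feasible.

Each block $j\ge1$ is regular with probability $1-o(1)$. Indeed, each of the first $n/2$ indices is new with conditional probability at least $3/4$, and $\Pr(M<B/2)\le2^B(B/k)^{B/2}=o(1)$ uniformly for $32\le B\le n/4$.

Let $\delta_j=\log(1/\mathrm{Hyp}(K))$ for regular blocks. Let $\delta_j=0$ for the others, including block $0$. The conditional probability of each extension of the history through block $j$ is at most $2^{-u_j+\delta_j}$.

To bound $\delta_j$, put $q=M/k\le1/8$. Then $\mathrm{Hyp}(K)\ge\mathrm{Bin}(K;D,q)\,\mathrm{Bin}(M-K;k-D,q)$. The method of types, with divergence bounded by $\chi^2$, gives

$$\mathrm{Bin}(i;d,q)\ge\frac1{d+1}\exp\Big(-\frac{(i-dq)^2}{dq(1-q)}\Big).$$

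Both means are at least $2gr$, and both deviations are at most $g|T|/2+1$. Therefore $\delta_j=O(gT^2/r+\log n)$. By Markov's inequality, with probability at least $1-10^{-4}$,

$$\sum_j\delta_j=O\big(J(g+\log n)\big).\tag{10}$$

*Step 2: Every block is paid for.* Let $Y_j$ be the output during block $j$. Let $\mathcal G$ be the event that the $Z_i$ are distinct, that $|y|\le\ell^*(x)+R$, and that each $x^{t_j}$, padded with zeros to length $n$, is decoded correctly. By (4), $\Pr(\mathcal G^c)\le(J+2)/n\le1/(64g)+2/n$.

Fix $\omega$ and the history before block $j$. Consider its extensions through block $j$ whose values $Z_i$ are distinct and whose padded strings are decoded correctly. They have distinct pairs $(Y_j,s_{t_j})$, so at most $2^{\ell+S}$ of them have $|Y_j|=\ell$. Those that also have $\ell<u_j-\delta_j-S-3w$ carry total probability at most $2^{-3w}$.

Now sum over $\ell<2nw$ and over $j$. The same count applies to the whole input, with no state needed. Hence on $\mathcal G$, apart from an event of probability $o(1)$,

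$$|Y_j|\ge u_j-\delta_j-S-3w\ \text{ for all }j,\qquad|y|\ge U_n-\sum_j\delta_j-3w.\tag{11}$$

For small $c$, the event $\mathcal G$, (10) and (11) hold together with probability greater than $1-1/800$.

*Step 3: The encoder cannot estimate $u_j$.* Fix $j\ge1$. Let $V$ be a function of $\omega$ and the history before block $j$ that takes at most $2^{2S}$ values. Let $\hat u$ be a function of $V$, $\omega$, the past pattern and the symbols of block $j$. We claim that

$$\Pr(|\hat u-u_j|\ge\gamma)\ge1/400.\tag{12}$$

Condition on the past pattern and on $\pi$, and assume the block is regular. It can be generated in the following equivalent way. Choose disjoint uniformly random lists of old indices, one of length $K_0$ and $m$ of length $g$. For each $i\le m$, draw a uniform sign $\xi_i$. Let $\mathbf z_i^{\xi_i}$ be the values of the $i$-th list of length $g$, and let $\mathbf z_i^{-\xi_i}$ be $g$ fresh uniform values.

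Next draw a uniform $r$-subset $I\subseteq\{1,\dots,m\}$ and uniform signs $\eta_i$. Assign to the $M$ classes, in uniformly random order, the values of the list of length $K_0$, the lists $\mathbf z_i^{\eta_i}$ for $i\in I$, and $M-K_0-gr$ further fresh values. This gives the required law, with $T=\sum_{i\in I}\xi_i\eta_i$.

Let $W$ consist of $\omega$, the values of the list of length $K_0$, all $\mathbf z_i^{\pm}$, the further fresh values and the random order. Old and fresh values are all independent and uniform, so $\xi$ is independent of $W$. Thus $(W,V)$ carries at most $2S$ bits of information about $\xi$. With $b_i=E[\xi_i\mid W,V]$, subadditivity of entropy and Pinsker's inequality give

$$\sum_iE[b_i^2]\le(2\ln2)\,2S\le m/2.$$

The estimate $\hat u$ is a function of $\mathcal O=(W,V,I,\eta)$, and $E[T\mid\mathcal O]=\sum_{i\in I}b_i\eta_i$ has second moment at most $r/2$. Let $T'$ be a conditionally independent copy of $T$ given $\mathcal O$. Then $E(T-T')^2\ge r$ and $E(T-T')^4\le16E[T^4]\le48r^2$. By the Paley–Zygmund inequality,

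$$\Pr\big(|T-T'|\ge\sqrt{r/2}\big)\ge1/192.$$

Now $u_j=w(M-K)+B\log k-\log(k-D)_{M-K}$ decreases by at least $w-\log k\ge w/2$ when $K$ increases by one. On the event above, the values of $u_j$ belonging to $T$ and $T'$ thus differ by at least $2\gamma$, and $\hat u$ is at least $\gamma$ away from one of them. By symmetry, $\Pr(|\hat u-u_j|\ge\gamma)\ge1/384$ for a regular block. This proves (12).

*Step 4: Choice of parameters.* Let $r_0=\lceil(C_0S/(gw))^2\rceil$ for a large constant $C_0$.

First suppose $r_0\le S/2$. Take $r=r_0$ and $J=\lfloor n/(2B)\rfloor$, and apply (12) with $V=s_{t_{j-1}}$ and $\hat u=|Y_j|$. With probability at least $1/800$, at least $J/800$ blocks satisfy $\big||Y_j|-u_j\big|\ge\gamma$. Some outcome satisfies this together with $\mathcal G$, (10) and (11). For that outcome,

$$R\ge\sum_{j=0}^J(|Y_j|-u_j)\ge\frac{J\gamma}{800}-2\sum_{j=0}^J(\delta_j+S+3w)\ge J\Big(\frac\gamma{800}-O(S+g+w)\Big).$$

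We have $12\gamma\ge\max(C_0S,gw)$, and $C_0$, $g$ and $w$ are large. So $R\ge J\gamma/1600=\Omega(nw/\sqrt r)$. The theorem follows because $\sqrt r=O(1+S^2/(nw))$ and $r\le S$.

Now suppose $r_0>S/2$. Then $S^{3/2}=\Omega(nw)$, so it suffices to show $R=\Omega(nw/\sqrt S)$, and we may assume $R\le nw$. Also $2^S>3nw$. Take $r=\lfloor S/2\rfloor$ and $J=1$, and let $a=\min(|Y_0|,3nw)$. Apply (12) with $V=(s_{t_0},a)$ and $\hat u=a+|Y_1|-u_0$.

On $\mathcal G$ we have $a=|Y_0|$, so $\hat u-u_1=|y|-U_n\le R$. By (10) and (11), this difference is at least $-O(g+w)>-\gamma$. These facts hold together with $|\hat u-u_1|\ge\gamma$ for some outcome. Hence $R\ge\gamma=\Omega(nw/\sqrt S)$. ■

## V. Low-memory Sequential Compressors

### A. A length function for symbols and patterns

We modify the right side of (3) so that only small multiplicities enter through the profile. For an integer $1\le K\le n$ and a string $u$ of length $t$, let

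$$L_K(u)=wN(u)+\log t!-\sum_a\log n_a!+\sum_{a:\,n_a>K}\log n_a-\sum_{\mu\le K}\log\varphi_\mu!.$$

Frequent symbols thus receive the weights of the Ewens formula [21]. At most $n/K$ symbols occur more than $K$ times, so (3) gives

$$L_K(x)\le\ell^*(x)+\frac{2n\log n}K.\tag{13}$$

**Lemma 6.** *The function $L_K$ has slack $O(K\log n)$.*

*Proof:* For $\lambda\in[0,\infty)^K$, put $|\lambda|=\lambda_1+\dots+\lambda_K$, extend $\lambda$ by $\lambda_\mu=1/\mu$ for $\mu>K$, and define

$$Q_\lambda(u)=\frac{2^{-wN(u)}e^{-|\lambda|}}{t!}\prod_{a\in u}n_a!\,\lambda_{n_a}.$$

Since $e^{-s}s^\varphi\le\varphi!\le e\sqrt n\,e^{-\varphi}\varphi^\varphi$ for $s\ge0$ and $0\le\varphi\le n$,

$$\sup_\lambda Q_\lambda(u)\le2^{-L_K(u)}\le(e\sqrt n)^K\sum_{\lambda\in\{0,\dots,n\}^K}Q_\lambda(u).$$

It therefore suffices to find, for each $\lambda$ and $m\ge1$, a vector $\lambda'$ with $\sum_{v\in\mathcal A^m}Q_\lambda(uv)\le n^{O(1)}Q_{\lambda'}(u)$.

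Let $z=m/(t+m+1)$ and $q=1-z$. For $\mu\ge0$, put

$$\lambda'_\mu=\sum_{j\ge\max(\mu,1)}\lambda_j\binom j\mu q^\mu z^{j-\mu}.$$

The identity $\sum_{j\ge\mu}\frac1j\binom j\mu q^\mu z^{j-\mu}=\frac1\mu$, valid for $\mu\ge1$, shows that $\lambda'_\mu=1/\mu$ for $\mu>K$, as required.

Group the strings $v$ by their counts $(d_a)$. Multiply each term by $z^{\sum d_a-m}=1$, and then drop the condition $\sum d_a=m$. Each symbol of $u$ contributes a factor $n_a!\,q^{-n_a}\lambda'_{n_a}$, and each other symbol contributes $1+2^{-w}\lambda'_0$. Hence

$$\sum_vQ_\lambda(uv)\le\frac{\exp(\lambda'_0+|\lambda'|-|\lambda|)}{\binom{t+m}mz^mq^t}\,Q_{\lambda'}(u).$$

The denominator equals the largest probability of a Binomial$(t+m+1,z)$ variable, so it is at least $1/(n+2)$. In $\lambda'_0+|\lambda'|$, the terms with $j\le K$ sum to $|\lambda|$. By the identity above, the remaining terms sum to at most $\ln(1/q)+\sum_{\mu\le K}1/\mu=O(\log n)$. ■

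**Lemma 7.** *If $1/n\le\alpha\le1$ and $K\le1/\epsilon$, then $L_K$ has an $(\epsilon,\Delta)$-tracker satisfying (9).*

*Proof:* The term $\log t!$ is known from the clock. The term $wN$ and the two sums over symbols together have the form in Lemma 3. Here $f(1)=w$, $f(i)=-\log i$ for $2\le i\le K$, $f(K+1)=0$, and $f(i)=-\log(i-1)$ for $i>K+1$. We track them with parameter $\epsilon/2$.

It remains to track $\sum_{\mu\le K}\log\varphi_\mu!$. Sample each *symbol* $a$ with probability $\alpha$, using independent indicators $\xi_a$ from $\omega$. Keep fingerprints and exact counts of the sampled symbols that occur, with the same limit as in Lemma 3. Let $\hat\varphi_\mu=\alpha^{-1}\sum_{a:\,n_a=\mu}\xi_a$. We report $\sum_{\mu\le K}\chi(\hat\varphi_\mu)$, where $\chi(z)=z\log(z/e)$ and $\chi(0)=0$.

By Stirling's formula, $\log\varphi!=\chi(\varphi)+O(\log n)$. If $\varphi=0$ then $\hat\varphi=0$. Otherwise,

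$$\chi(\hat\varphi)-\chi(\varphi)=(\hat\varphi-\varphi)\log\varphi+\Big[\hat\varphi\ln\frac{\hat\varphi}\varphi-\hat\varphi+\varphi\Big]\log e.$$

The bracket is nonnegative, and by the Chernoff bound it exceeds $z/\alpha$ with probability at most $2e^{-z}$. So w.h.p., at every time $t$, the error of our report is

$$\sum_a\Big(\frac{\xi_a}\alpha-1\Big)\beta_a(t)+O\Big(\frac{K\log n}\alpha\Big).$$

Here $\beta_a(t)=\log\varphi_\mu(x^t)$ if $a$ occurs $\mu\in\{1,\dots,K\}$ times in $x^t$, and $\beta_a(t)=0$ otherwise. The remainder is within the bound on $\Delta$ in (9).

Fix $s<t$ and let $v_a=\beta_a(t)-\beta_a(s)$, so that $|v_a|\le\log n$. Symbols occurring in positions $s+1,\dots,t$ contribute at most $(t-s)\log^2n$ to $\sum v_a^2$. Every other symbol has the same multiplicity $\mu$ at both times. With $\varphi=\varphi_\mu(x^s)$ and $\varphi'=\varphi_\mu(x^t)$, such symbols contribute at most

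$$\min(\varphi,\varphi')\log^2(\varphi'/\varphi)\le|\varphi'-\varphi|\log^2e,$$

because $\ln^2z\le z-1$ for $z\ge1$. Since $\sum_\mu|\varphi_\mu(x^t)-\varphi_\mu(x^s)|\le2(t-s)$, we get $\sum v_a^2=O(w^2(t-s))$. Now apply (8) with $\epsilon/2$ to every pair $s<t$. ■

### B. Arbitrary sequences

**Theorem 8.** *For $w\ge3\log n$ and $1\le S\le n$,*

$$\hat R(n,w,S)=O\Big(nw\min\Big(1,\frac{nw\log^2n}{S^2}+\frac{\log n}{\sqrt S}\Big)\Big).$$

*Proof:* For a small constant $c_1$ and then a large constant $C_1$, set

$$\alpha=\frac{c_1S}{n\log n},\qquad\epsilon=C_1\Big(\frac{nw\log^2n}{S^2}+\frac{\log n}{\sqrt S}\Big).\tag{14}$$

If $\epsilon>1$, copy the input to the output. Otherwise $S\ge C_1^2\log^2n$. Take $K=\lfloor1/\epsilon\rfloor$. The tracker of Lemma 7 uses at most $S/2$ bits, and we may take

$$\Delta=\Theta\Big(\frac{nw\log^2n}{S\epsilon}\Big),\tag{15}$$

with the constant large enough that $\Delta$ exceeds both $w/\epsilon$ and the slack in Lemma 6.

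The first term of $\epsilon$ gives $\Delta=O(S/C_1)$, so the compressor of Lemma 2 fits in $S$ bits. The second gives $\Delta=O(\epsilon nw)$. By Lemma 2 and (13), w.h.p. decoding is correct and $|y|\le\ell^*(x)+O(\epsilon nw)$. ■

Theorems 5 and 8 prove (2). In deduplication, $w$ is much larger than $\log n$ and the pattern can be sent outright. Decoding then reduces to linear algebra.

**Theorem 9.** *Let $w\ge3\log n$ and $1\le S\le n$, and let $\epsilon$ be as in (14). There is an $S$-bit compressor whose encoder and decoder run in time polynomial in $n$ and $w$, such that on every $x$, w.h.p., decoding is correct and*

$$|y|\le wN(x)+O(n\log n+\epsilon nw).$$

*Proof:* If $\epsilon>1$, copy the input. Otherwise, track $L=wN$ by Lemma 3 with $\alpha$ from (14), and run the encoder of Lemma 2. Also output a random linear fingerprint of $\lceil5\log n\rceil$ bits for every input symbol. Since $L$ is nondecreasing, the derivation of (7) remains valid, as do the bounds on memory and length.

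Let $\mathcal K$ be the linear space of strings $z$ with $z_s=z_t$ whenever the fingerprints of $x_s$ and $x_t$ agree. W.h.p. the fingerprints reveal the pattern exactly. In that case, members of $\mathcal K$ with prefix $x[0,i]$ have exactly $2^{L(x^{t_j})-L(x^{t_i})}$ possible segments $z[i,j]$.

By (7) and Lemma 1, $x$ is w.h.p. the only member of $\mathcal K$ with the received hash. Given the $\ell_j$, the hash is linear in $z$, so Gaussian elimination finds $x$. ■

### C. I.i.d. sources

For an i.i.d. source, a rate measured in one stretch of the input is adequate for the next. The register then no longer has to absorb the sampling error.

**Theorem 10.** *For $w\ge3\log n$ and $1\le S\le n$,*

$$\bar R(n,w,S)=O\Big(nw\Big(\Big(\frac{\log^2n}S\Big)^{1/3}+\frac{w\log n}S\Big)\Big).$$

*Proof:* Let $\epsilon=C_1\big((\log^2n/S)^{1/3}+w\log n/S\big)$, and copy the input if $\epsilon>1$. Otherwise, track $L=L_K$ with $K=\lfloor1/\epsilon\rfloor$ and $\alpha$ as in (14). Divide time into epochs of length $T=\lceil\epsilon n\rceil$. By (15) and $S\le n$, the quantities $\Delta$, the slack $\kappa$ of $L$, and $w\sqrt{T\log n}$ are all $O(\epsilon wT)$.

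We define the decoder's model by an online-to-batch conversion [22]. Consider an epoch $e$ other than the last, with preceding prefix $u$. Take the distribution on $v\in\mathcal A^T$ proportional to $2^{-L(uv)}$. Let $q_t$ be its conditional law for position $t$ given the earlier symbols, mixed with the uniform law, which gets weight $1/n$. Then $0\le\log(1/q_t)\le2w$, and by (5),

$$\sum_{t\in\text{epoch }e}\log\frac1{q_t(X_t)}\le L(X^{eT})-L(X^{(e-1)T})+\kappa+2.$$

Let $\bar q_e$ be the average of these $q_t$, and let $\bar q_0$ be uniform. For the source law $\theta$, write $H_\theta(q)=\sum_a\theta_a\log(1/q(a))$. Convexity, Azuma's inequality and (6) give, w.h.p. for all these $e$,

$$H_\theta(\bar q_e)\le\frac1T\sum_{t\in\text{epoch }e}H_\theta(q_t)\le\frac{\hat L_{eT}-\hat L_{(e-1)T}}T+C_2\epsilon w,\tag{16}$$

where $C_2$ is a constant. Let $r_e$ be the right side, clipped to $[0,2w]$ and rounded up to a multiple of $1/n$, and let $r_0=w$.

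The encoder writes $r_e$ before epoch $e+1$. It hashes with blocks of one symbol, so that by time $t$ it has emitted $\lceil\sum_{\tau\le t}(r_{e(\tau)-1}+\epsilon w)\rceil$ parity bits, where $e(\tau)$ is the epoch containing $\tau$.

Let $L'$ be the code length of the sequential assignment that uses $\bar q_e$ throughout epoch $e+1$. It has slack $0$. When (16) holds, the conditional mean of each of its increments in that epoch is at most $r_e$. Azuma's inequality on every interval then shows that w.h.p. $X^n\in\mathcal K(L',\Delta')$ with $\Delta'=O(w\log n/\epsilon)$. By Lemma 1, a register of $O(w\log n/\epsilon)=O(S/C_1)$ bits suffices, so the encoder fits in $S$ bits.

The first epoch, the rate headers and the final register cost $O(\epsilon nw)$ bits. The estimates in (16) telescope. By (5), (6) and (13), w.h.p. $|y|\le\ell^*(X^n)+O(\epsilon nw)$, and $|y|=O(nw)$ always. Finally, $E[\ell^*(X^n)]\le wE[N(X^n)]+H(\Psi(X^n))$ by the definition of $\hat p$. ■

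### D. Context models

For a string over an alphabet of size $\sigma\ge2$, let $nH_r(x)$ be the least value of $\sum_{t>r}\log\big(1/q(x_t\mid x_{t-r}\cdots x_{t-1})\big)$ over Markov models $q$ of order $r$.

**Theorem 11.** *Given $\sigma$ and $r$, let $M=\sigma^{r+1}$, and suppose $1\le S\le M\le n$. There is an $S$-bit compressor that, on every $x$, is w.h.p. decoded correctly and has*

$$|y|\le nH_r(x)+O\Big(M\log n+\frac{n\sqrt M\log^3n}S\Big).$$

*Proof:* Embed the alphabet in $\mathcal A$ with $w=\lceil3\log n\rceil$. Let $\epsilon=C_1\sqrt M\log^2n/S$, and copy the input if $\epsilon>1$. Otherwise, divide time into segments of length $T=\min(n,\lceil M/\epsilon\rceil)$.

Charge $w$ bits for each of the first $r$ symbols. At a later position, suppose the context has occurred $i$ times earlier in the segment, and $j$ of those times it was followed by the current symbol. Assign probability $j/(i+1)$ if $j\ge1$, and $2^{-w}/(i+1)$ otherwise. The resulting code length $L$ has slack $0$.

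A segment with context counts $n_c$ and positive $(r+1)$-gram counts $n_{ca}$ costs

$$\sum_c\log n_c!+\sum_{ca}\big(w-\log(n_{ca}-1)!\big)\le\sum_{ca}n_{ca}\log\frac{n_c}{n_{ca}}+O(Mw).$$

The last sum is at most the cost of the segment under any order-$r$ model. Hence $L(x)\le nH_r(x)+O(Mw+\epsilon nw)$.

Both sums on the left have the form in Lemma 3, when contexts and grams in different segments are treated as different symbols. At the end of a segment, we add its estimate to a register of precision $1/n$ and discard its samples. So $T$ replaces $n$ in the sample count in (9), and we may take $\alpha=c_1S/(T\log n)$. This gives $\Delta=O(M\log^3n/(S\epsilon^2))=O(S/C_1^2)$. Lemma 2 and $S\le M$ complete the proof. ■

For comparison, take constant $\sigma$, $S=n^a$ and $M=\Theta(n^b)$ with $0<a<b<1$. The proof of [5, Theorem 3] shows that a one-pass encoder that never fails must output $\Omega(n)$ bits on some string with $H_r=0$. Theorem 11 gives $nH_r(x)+o(n)$ bits on every string whenever $a>b/2$.

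## VI. Conclusion

Theorems 5 and 8 determine the worst-case trade-off between total encoder memory and redundancy within a factor $O(\log^2n)$, for $w\ge3\log n$ and $S\le cn$. A small failure probability lets the dictionary and the probability model move to the decoder. The encoder keeps only a sample for measuring the rate and a register for the backlog.

Three questions remain. We have no lower bound matching Theorem 10. We do not know whether diminishing per-symbol redundancy is possible with this little memory and a polynomial-time decoder. Finally, our decoders recover the whole sequence, while storage systems also need access to single chunks.
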